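\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\GTFT}{\mathsf{GTFT}}
\newcommand{\hg}{\widehat g}
\newcommand{\calG}{\mathcal{G}}

\title{A One-Step Analysis of Generosity Dynamics\\
in the Population Protocol Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alistarh, Chatterjee, Karrabi and Lazarsfeld introduced the $k$-IGT dynamics,
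a population protocol on $n$ agents in which players of a repeated prisoner's
dilemma move among $k$ levels of generosity. Their main theorem says that the
stationary distribution is multinomial, and that the mixing time lies between
$\Omega(kn)$ and $O(\min\{k/|1-2\beta|,k^2\}\, n\log n)$, where
$\beta\in(0,1)$ is the fraction of agents who always defect. We prove this
theorem in about a page, with explicit absolute constants. The upper bound
follows from a one-step drift inequality for a single quadratic function. It
needs no stopping times and no separate treatment of the unbiased case. A
different function improves the bound to $O(n(k+\log n))$ for fixed
$\beta\ne1/2$. We also show that their companion theorem, on convergence to an
$O(1/k)$-approximate distributional equilibrium, is false under its stated
hypotheses. For fixed, non-degenerate game parameters and $\beta<1/2$, we give
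a necessary and sufficient condition for its conclusion.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{population protocol}~\cite{AAD06}, anonymous agents with little
memory meet in random pairs and update their states by a fixed rule. Alistarh,
Chatterjee, Karrabi and Lazarsfeld~\cite{ACKL24} proposed to let each meeting
be a game, and to ask how quickly the population's strategies settle. For the
repeated prisoner's dilemma they defined the \emph{incremental generosity
tuning} ($k$-IGT) dynamics. Their main theorem~\cite[Theorem~2.7]{ACKL24}
determines its stationary distribution and bounds its mixing
time.\footnote{All numbering of statements from~\cite{ACKL24} follows the arXiv
version.}

In this paper we give a short proof of that theorem. We follow one agent in two
coupled runs of the protocol, and show that a quadratic function of its lower
level contracts in expectation at every step until the two levels agree. We
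first recall the setting.

\subsection{Problem Setting}
\label{sec:setting}

\paragraph{The game}
In each round of a \emph{repeated donation game}, two players simultaneously
cooperate or defect. A player who cooperates pays $c$ and gives the opponent
$b$, where $b>c\ge0$. After each round, play continues with probability
$\delta<1$. The strategy $\AC$ always cooperates and $\AD$ always defects.
Generous tit-for-tat ($\GTFT$) with \emph{generosity} $g$ cooperates in the
first round with probability $s_1$. In each later round it cooperates with
probability $g$, and otherwise copies the opponent's last action. We write
$f(S,S')$ for the expected total payoff of $S$ against $S'$, and identify a
$\GTFT$ strategy with its generosity.

\paragraph{The population}
Of the $n$ agents, fractions $\alpha$, $\beta$ and $\gamma$ play $\AC$, $\AD$
and $\GTFT$. We assume $\beta,\gamma>0$ and put $m:=\gamma n$. Each $\GTFT$
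agent holds a \emph{level} $j\in[k]:=\{1,\dots,k\}$, where $k\ge2$. Level $j$
stands for the generosity $g_j:=\hg\,(j-1)/(k-1)$, where $\hg\le1$ is fixed.
Let $\calG:=\{g_1,\dots,g_k\}$.

\paragraph{Distributional equilibrium}
For a distribution $\mu$ on $\calG$, let $\widehat\mu$ give mass $\alpha$ to
$\AC$, mass $\beta$ to $\AD$, and mass $\gamma\mu(g_j)$ to $g_j$. Then $\mu$ is
an \emph{$\epsilon$-approximate distributional equilibrium (DE)} if
\begin{equation}
\label{eq:gap}
\Psi(\mu):=\max_{g\in\calG}\ \E_{S\sim\widehat\mu}[f(g,S)]
-\E_{g\sim\mu,\,S\sim\widehat\mu}[f(g,S)]\ \le\ \epsilon .
\end{equation}

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A short proof of the main theorem} (Theorem~\ref{thm:main}).
For all $k\ge2$ and $\beta,\gamma>0$, the level counts of the $k$-IGT dynamics
converge to a multinomial distribution, and
\[
\frac{n(k-1)}{8}\ \le\ \tmix\ \le\
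\left\lceil\frac{3k^2\,n\ln(12m)}{1+k\,|1-2\beta|}\right\rceil .
\]
This contains every assertion of~\cite[Theorem~2.7]{ACKL24}. The only general
tools used are the coupling inequality and Markov's inequality.

\item \textbf{Faster mixing under bias} (Proposition~\ref{prop:sharp}).
For fixed $\beta\neq1/2$, the same argument gives $\tmix=O(n(k+\log n))$.
Hence $\tmix=\Theta(kn)$ when, in addition, $k\ge\ln n$.

\item \textbf{A corrected equilibrium theorem} (Theorem~\ref{thm:de}).
The second result of~\cite{ACKL24} on these dynamics, their Theorem~2.9,
asserts that the normalized stationary mean is an $O(1/k)$-approximate DE
under certain inequalities on the parameters. Those inequalities do not suffice
(Example~\ref{ex:counter}). For fixed parameters with $\beta<1/2$,
$\delta,\hg>0$ and $s_1<1$, we determine exactly when the conclusion holds.
\end{itemize}

\paragraph{Structure of Paper}
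Section~\ref{sec:related} describes earlier work and the ideas we borrow.
Section~\ref{sec:overview} states the results, and
Sections~\ref{sec:ehrenfest} and~\ref{sec:main} contain the whole proof of the
main theorem. The appendices prove the two additional results, on which the
main theorem does not depend.

\subsection{Related Work}
\label{sec:related}

\paragraph{The original proof}
The only earlier proof of the main theorem that we know is that
of~\cite{ACKL24}. It computes the stationary law for $k=2$ and $k=3$, and then
checks the general formula by detailed balance on count vectors. For the upper
bound on mixing, it compares two coupled levels with a third walk on
$\{-k,\dots,k\}$. It bounds the absorption time of that walk by optional
stopping, with two martingales in the biased case and another in the unbiased
case. It then converts updates of one agent into steps of the population, and
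obtains a tail bound by an induction over restarts. We keep the coupling
of~\cite{ACKL24} and the final union bound over agents, and replace everything
between them by a one-step calculation. Our lower bound is their diameter
argument, adjusted to count idle steps so that the constant does not depend on
$\gamma$.

\paragraph{Ehrenfest processes}
Labeling the balls of an Ehrenfest urn is a classical device~\cite{LP17}. Urns
in which a random ball moves by a Markov kernel, and their multinomial
stationary laws, appear in the work of Khare and Zhou~\cite{KZ09} and in the
theory of composition chains; see~\cite[Section~3.1]{DG14}. Our
Proposition~\ref{prop:stat} is an instance of this known principle.

\paragraph{Drift arguments}
Turning an expected one-step contraction into a tail bound is the method of
multiplicative drift~\cite{DJW12,DG13}, and quadratic potentials are standard
for unbiased walks. Our contribution is a choice of potential that works for
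every bias at once and applies directly to the coupled population. The
exponential weight in Appendix~\ref{app:sharp} follows an idea of Greenberg,
Pascoe and Randall~\cite{GPR09}. Levin and Peres~\cite{LP16} use such weights
for the biased exclusion process, with a separate argument for small bias.

\paragraph{Reactive strategies}
Closed-form payoffs for strategies such as $\GTFT$ are
classical~\cite{NS90,Sig10}. So is the fact that extra cooperation pays only
against an opponent whose reciprocity exceeds $c/b$; see~\cite{WP26} for a
recent use. This threshold underlies our correction of the equilibrium theorem.

\section{Technical Overview}
\label{sec:overview}

\subsection{Preliminaries}

For a finite Markov chain with stationary distribution $\pi$, let $d(t)$ be the
total variation distance between $\pi$ and the law of the chain after $t$
steps, maximized over initial states. The mixing time is
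$\tmix:=\min\{t:d(t)\le1/4\}$. The \emph{coupling inequality} says that the
total variation distance between the laws of two random variables $U,W$ on a
common probability space is at most $\Pr(U\ne W)$~\cite[Chapter~4]{LP17}.

\subsection{$k$-IGT Dynamics}

\begin{definition}[\cite{ACKL24}]
\label{def:igt}
Each step of the \emph{$k$-IGT dynamics} draws an initiator and a partner,
independently and uniformly from the $n$ agents.\footnote{This convention gives
the transition probabilities used in~\cite[Equation~(5)]{ACKL24}. If the two
agents must be distinct, Theorem~\ref{thm:main} holds with the same proof after
replacing $\beta$ by $\beta n/(n-1)$, provided that this is less than~$1$.}
If the initiator is a $\GTFT$ agent at level $j$, it moves to $\max\{j-1,1\}$
when the partner plays $\AD$, and to $\min\{j+1,k\}$ otherwise. No other agent
changes. We write $z^t_j$ for the number of $\GTFT$ agents at level $j$ after
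$t$ steps.
\end{definition}

\subsection{Weighted Ehrenfest Processes}
\label{sec:ehrenfest}

The level of the partner plays no role in an update. The dynamics is therefore
a case of the following process.

\begin{definition}
\label{def:urn}
Fix integers $k\ge2$ and $m\ge1$, a real number $n\ge m$, and $p\in(0,1)$. Put
$q:=1-p$ and $\eta:=|p-q|$. The \emph{labeled process} records a level in $[k]$
for each of $m$ agents. Each step, independently of the past, selects at most
one agent, each with probability $1/n$. The selected agent moves from its level
$j$ to $\min\{j+1,k\}$ with probability $p$, and to $\max\{j-1,1\}$ with
probability $q$. The \emph{count process} records only the number $z_j$ of
agents at each level $j$.
\end{definition}

For $1\le j<k$, the count process moves one unit from $j$ to $j+1$ with
probability $pz_j/n$, and from $j+1$ to $j$ with probability $qz_{j+1}/n$. It
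is thus a Markov chain. Below, $d(t)$ and $\tmix$ refer to this chain.

\subsubsection{The stationary distribution}

\begin{proposition}
\label{prop:stat}
Let $\nu$ be the distribution on $[k]$ with $\nu_j\propto(p/q)^{j-1}$. Then
$\nu^{\otimes m}$ is stationary for the labeled process, and the multinomial
distribution $\pi$ with parameters $m$ and $(\nu_1,\dots,\nu_k)$ is stationary
for the count process.
\end{proposition}

\begin{proof}
Since $\nu_jp=\nu_{j+1}q$ for $j<k$, updating one level preserves $\nu$. The
selection is independent of the levels, so each step preserves
$\nu^{\otimes m}$. The counts of $m$ independent samples from $\nu$ have law
$\pi$.
\end{proof}

\subsubsection{Bounds on mixing times}

\begin{lemma}
\label{lem:drift}
Let $\rho\in(0,1]$, and let $\phi:\{0,\dots,k\}\to(0,\infty)$ be a
non-increasing function with
\begin{equation}
\label{eq:drift}
p\,\phi(j+1)+q\,\phi(j-1)\le(1-\rho)\,\phi(j)\qquad\text{for }1\le j<k .
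\end{equation}
Then $d(t)\le m\,\dfrac{\phi(0)}{\phi(k)}\,e^{-\rho t/n}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Run two labeled processes with the same selections and the same up or down
choices. Start one from an arbitrary state and the other from
$\nu^{\otimes m}$. Fix an agent, let $x_t$ and $y_t$ be its two levels, and set
\[
V_t:=\phi(\min\{x_t,y_t\})\cdot\mathbf 1\{x_t\ne y_t\}.
\]
If $x_t=y_t$, then $V_{t+1}=V_t=0$. Otherwise $j:=\min\{x_t,y_t\}<k$. Both
moves preserve the order of the two levels. So if the agent is selected, the
minimum becomes $j+1$ with probability $p$, and $\max\{j-1,1\}$ with
probability $q$. As $\phi(\max\{j-1,1\})\le\phi(j-1)$,
inequality~\eqref{eq:drift} gives
\[
\E[V_{t+1}\mid x_t,y_t]\ \le\ \Big(1-\frac1n\Big)V_t+\frac{1-\rho}{n}\,V_t
\ =\ \Big(1-\frac\rho n\Big)V_t .
\]
Hence $\phi(k)\Pr(x_t\ne y_t)\le\E[V_t]\le\phi(0)e^{-\rho t/n}$. The two count
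vectors can differ only if some agent's levels differ, and the second has law
$\pi$. A union bound over the $m$ agents and the coupling inequality finish the
proof.
\end{proof}

\begin{theorem}
\label{thm:mix}
The count process converges to $\pi$ from every initial state, and
\[
\frac{n(k-1)}{8}\ \le\ \tmix\ \le\
\left\lceil\frac{3k^2\,n\ln(12m)}{1+\eta k}\right\rceil .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Reversing the order of the levels exchanges $p$ and $q$, so
we may assume $p-q=\eta$. Take
\[
\phi(j):=3k^2-kj-j^2,\qquad \rho:=\frac{1+\eta k}{3k^2}.
\]
The function $\phi$ decreases from $\phi(0)=3k^2$ to $\phi(k)=k^2$, and
\[
p\,\phi(j+1)+q\,\phi(j-1)=\phi(j)-1-\eta(k+2j)
\le\phi(j)-3k^2\rho\le(1-\rho)\,\phi(j).
\]
Lemma~\ref{lem:drift} gives $d(t)\le3m\,e^{-\rho t/n}$. This tends to $0$, and
is at most $1/4$ once $t\ge(n/\rho)\ln(12m)$.

\emph{Lower bound.} The height $H(z):=\sum_j(j-1)z_j$ lies between $0$ and
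$M:=m(k-1)$. One of the sets $\{H\ge M/2\}$ and $\{H\le M/2\}$ has $\pi$-mass
at least $1/2$; call it $A$. Start all agents at level $1$ in the first case,
and at level $k$ in the second. Reaching $A$ then takes at least $M/2$
selections. The expected number of selections in $t$ steps is $tm/n$, so
Markov's inequality gives
\[
d(t)\ \ge\ \pi(A)-\Pr(z^t\in A)\ \ge\ \frac12-\frac{2t}{n(k-1)} .
\]
This exceeds $1/4$ whenever $t<n(k-1)/8$.
\end{proof}

\subsection{Stationary Properties of $k$-IGT Dynamics}
\label{sec:main}

\begin{theorem}[Main theorem of~\cite{ACKL24}]
\label{thm:main}
Let $k\ge2$ and $\beta,\gamma>0$. Under the $k$-IGT dynamics, $\{z^t\}$
converges to the multinomial distribution with parameters $m=\gamma n$ and
\[
\nu_j=\frac{(1/\beta-1)^{j-1}}{\sum_{i=1}^k(1/\beta-1)^{i-1}},\qquad j\in[k].
\]
Its mixing time satisfies the bounds of Theorem~\ref{thm:mix} with
$\eta=|1-2\beta|$. In particular, with absolute constants, $\tmix=\Omega(kn)$
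and
\[
\tmix=\begin{cases}
O\big(\min\{\frac{k}{|1-2\beta|},k^2\}\cdot n\log n\big)&\text{if }\beta\ne1/2,\\[2pt]
O(k^2\cdot n\log n)&\text{if }\beta=1/2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Each $\GTFT$ agent initiates with probability $1/n$, and its partner plays
$\AD$ with probability $\beta$. So $\{z^t\}$ is the count process with
$q=\beta$. Apply Proposition~\ref{prop:stat} and Theorem~\ref{thm:mix}, and use
$m\le n$ and $1+\eta k\ge\max\{1,\eta k\}$.
\end{proof}

The main proof is now complete. A second choice of $\phi$, given in
Appendix~\ref{app:sharp}, yields a stronger bound when the bias is large.

\begin{proposition}
\label{prop:sharp}
The count process satisfies
$\tmix\le\big\lceil 2n\,(\eta k+\ln(8m))/(\eta^2+k^{-2})\big\rceil$.
In particular, the $k$-IGT dynamics mixes in $O(n(k+\log n))$ steps for fixed
$\beta\ne1/2$.
\end{proposition}

\begin{remark}
The $(k,a,b,m)$-Ehrenfest process of~\cite{ACKL24} is the count process with
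$p=a/(a+b)$ and $n=m/(a+b)$. (In this remark only, $a$ and $b$ are transition
weights.) Proposition~\ref{prop:stat} and Theorem~\ref{thm:mix} therefore also
give their Theorems~2.4 and~2.5. In the latter, the term $k^2$ becomes
$k^2/(a+b)$. The extra factor is a constant for fixed $a,b$, and our lower
bound shows that some dependence on $a+b$ is necessary.

In~\cite[Remark~2.6]{ACKL24} the upper bounds are conjectured to be
asymptotically optimal. For fixed $a\ne b$, Proposition~\ref{prop:sharp} gives
$O(m(k+\log m))$ in place of $O(km\log m)$. So the conjecture fails for such
$a,b$ when $k$ and $m$ both tend to infinity.
\end{remark}

\subsection{Convergence to an Approximate Distributional Equilibrium}
\label{sec:de}

The stationary mean of $z^t/m$ is the distribution $\mu_k$ on $\calG$ given by
$\mu_k(g_j)=\nu_j$. When $\beta<1/2$, it concentrates near $\hg$ as $k$ grows.
The question is then whether $\hg$ is a best response to the limiting
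population.

\begin{theorem}
\label{thm:de}
Fix $b>c\ge0$, $\delta\in(0,1)$, $s_1\in[0,1)$, $\hg\in(0,1]$, and population
fractions with $0<\beta<1/2$ and $\gamma>0$. Put $v:=\delta(1-\hg)$. If
\begin{equation}
\label{eq:cond}
\gamma\,(1-s_1)(1-\delta)(bv-c)\ \ge\ \beta c\,(1-v)(1-v^2),
\end{equation}
then $\mu_k$ is an $O(1/k)$-approximate DE. If~\eqref{eq:cond} fails, then
$\Psi(\mu_k)$ converges to a positive constant as $k\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:de}. In~\cite[Theorem~2.9]{ACKL24}, the first
conclusion is asserted whenever $(1-\beta)/\beta\ge2$, $s_1<1$ and, writing
$\kappa:=\beta c/(\gamma(1-s_1))$,
\begin{equation}
\label{eq:old}
\frac bc>1+\kappa,\qquad
\delta<\sqrt{1-\frac{\kappa}{b-c}},\qquad
\hg<1-\frac1\delta\Big(\frac{\kappa}{(b-c)(1-\delta)}-1\Big).
\end{equation}

\begin{example}
\label{ex:counter}
Take $b=3$, $c=1$, $\delta=1/2$, $s_1=0$, $\hg=1/4$ and
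$(\alpha,\beta,\gamma)=(1/5,1/5,3/5)$. Then $(1-\beta)/\beta=4$ and
$\kappa=1/3$. The inequalities~\eqref{eq:old} read $3>4/3$, $1/2<\sqrt{5/6}$
and $1/4<7/3$, so all the hypotheses hold. However, $v=3/8$, and the left side
of~\eqref{eq:cond} is $3/80$ while the right side is $55/512$. Thus
\eqref{eq:cond} fails and $\Psi(\mu_k)$ does not tend to $0$. Indeed,
by~\eqref{eq:diff} below, deviating to $g=0$ gains $41/1300$ in the limit. With
$b=10$ instead, the left side is $33/40$ and~\eqref{eq:cond} holds.
\end{example}

One source of the discrepancy is the last proof in~\cite[Appendix~D]{ACKL24}.
There a payoff difference is written with the factor $b-c$, where the payoff
formula gives $bv-c$. Their Theorem~2.7 is not affected.

\section{Discussion}

The mixing bound for the $k$-IGT dynamics reduces to
inequality~\eqref{eq:drift}. In the potential $3k^2-kj-j^2$, the linear term
gains from the bias of the walk and the quadratic term from its variance, so
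one calculation covers both regimes. The argument relies on an agent's update
being independent of the other agents' levels. It would be interesting to find
a similar potential for rules that react to the partner's generosity. We also
have not determined the order of the mixing time for all $k$, $m$ and $\eta$,
or when cutoff occurs.

\appendix

\section{Details on Mixing under Bias}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
As before, assume $p\ge q$, so that $2p=1+\eta$ and $2q=1-\eta$. Take
\[
w(j):=2k^2-j^2,\qquad \phi(j):=\frac{w(j)}{(1+\eta)^{j}},\qquad
\rho:=\frac{\eta^2+k^{-2}}2 .
\]
Then $\phi$ is positive and decreasing on $\{0,\dots,k\}$. For $1\le j<k$,
\begin{align*}
(1+\eta)^j\big(p\,\phi(j+1)+q\,\phi(j-1)\big)
&=\tfrac12\,w(j+1)+\tfrac12(1-\eta^2)\,w(j-1)\\
&=w(j)-1-\tfrac12\eta^2\,w(j-1)\ \le\ (1-\rho)\,w(j),
\end{align*}
because $w(j)\le2k^2$ and $w(j)\le w(j-1)$. Also
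$\phi(0)/\phi(k)=2(1+\eta)^k\le2e^{\eta k}$. Lemma~\ref{lem:drift} gives
$d(t)\le2m\,e^{\eta k-\rho t/n}$, which is at most $1/4$ once
$t\ge(n/\rho)(\eta k+\ln(8m))$.
\end{proof}

\section{Details on Distributional Equilibrium}
\label{app:de}

\subsection{Expected payoffs}

\begin{lemma}
\label{lem:pay}
Put $\sigma:=1-s_1$, $u:=\delta(1-g)$ and $u':=\delta(1-g')$. Then
\begin{gather*}
f(g,\AC)=\frac{b-c}{1-\delta}+c\sigma,\qquad
f(g,\AD)=c\sigma-\frac{c\,(1-u)}{1-\delta},\\
f(g,g')=\frac{b-c}{1-\delta}+\sigma\,\frac{c(1+u)-b(1+u')}{1-uu'} .
\end{gather*}
\end{lemma}

\begin{proof}
Let $D$ and $D'$ be the expected total numbers of defections by the player and
by the opponent. A round pays $b-c$, plus $c$ if the player defects, minus $b$
if the opponent defects. Hence $f=(b-c)/(1-\delta)+cD-bD'$.

The player defects in the first round with probability $\sigma$. Later it
defects only in reply to a defection, and each defection by the opponent draws
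such a reply with probability $u$. So $D=\sigma+uD'$. Against $\AC$ we have
$D'=0$, and against $\AD$ we have $D'=1/(1-\delta)$. Against $g'$ we have
$D'=\sigma+u'D$, which gives $D=\sigma(1+u)/(1-uu')$ and
$D'=\sigma(1+u')/(1-uu')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:de}}

Implied constants here depend on the fixed parameters, but not on $k$. Define
\[
F(g):=\alpha f(g,\AC)+\beta f(g,\AD)+\gamma f(g,\hg),\qquad
\Delta:=\max_{g\in[0,\hg]}F(g)-F(\hg).
\]

\paragraph{Part I: $\Psi(\mu_k)=\Delta+O(1/k)$.}
Let $\lambda:=(1-\beta)/\beta>1$. Since $\nu_{k-i}\le\lambda^{-i}$,
\[
\E_{g\sim\mu_k}|\hg-g|\ \le\ \frac1{k-1}\sum_{i\ge0}i\lambda^{-i}\ =\ O(1/k).
\]
The payoffs in Lemma~\ref{lem:pay} are Lipschitz in $(g,g')\in[0,1]^2$, because
$1-uu'\ge1-\delta^2>0$. So replacing every sample from $\mu_k$
in~\eqref{eq:gap} by $\hg$ changes $\Psi(\mu_k)$ by $O(1/k)$. The result is
$\max_{g\in\calG}F(g)-F(\hg)$. The grid $\calG$ has spacing at most $1/(k-1)$,
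so this is $\Delta+O(1/k)$.

\paragraph{Part II: $\Delta=0$ if and only if \eqref{eq:cond} holds.}
As $g$ ranges over $[0,\hg]$, the value $u=\delta(1-g)$ ranges over
$[v,\delta]$, and $v<\delta$. Clearing denominators verifies the identity
\[
\frac{c-b}{1-v}-\frac{c(1+u)-b(1+v)}{1-uv}=\frac{(u-v)(bv-c)}{(1-v)(1-uv)} .
\]
Together with Lemma~\ref{lem:pay}, it gives
\begin{equation}
\label{eq:diff}
F(\hg)-F(g)=(u-v)\,B(u),\qquad
B(u):=\frac{\gamma\sigma\,(bv-c)}{(1-v)(1-uv)}-\frac{\beta c}{1-\delta}.
\end{equation}
Condition~\eqref{eq:cond} says precisely that $B(v)\ge0$. If it holds, then
$bv\ge c$, so $B$ is non-decreasing on $[v,\delta]$. Hence $F(\hg)\ge F(g)$ for
all $g\in[0,\hg]$, and $\Delta=0$. If it fails, then $B(u)<0$ for $u$ slightly
above $v$. Hence $F(g)>F(\hg)$ for $g$ slightly below $\hg$, and $\Delta>0$.
The two parts together prove the theorem.\qed

\end{document}
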